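\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Universally Optimal, Collusion-Resistant Mechanisms\\ Beyond Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistic is often released to several consumers who are trusted to different degrees and who may pool their answers. Gupte and Sundararajan~\cite{GS} showed that under pure differential privacy a count can be released so that every minimax consumer obtains optimal utility, while a coalition incurs only the largest $\eps$ among its members.

We extend their theorem to arbitrary privacy requirements. Consumer $j$ may be subject to any curve $\delta_j(\eps)$, and the curves need not be comparable. Each consumer meets its own requirement and obtains exactly optimal utility. Every coalition $C$ is $(\eps,\frac72\sum_{j\in C}\delta_j(\eps))$-differentially private for all $\eps$ at once. For $k$ ordinary levels $(\eps_j,\delta_j)$ with $\eps_j\le1$ we determine the worst-case cost of collusion up to a constant: the largest $\eps$ is preserved, and the largest $\delta$ grows by a factor $\Theta(\min\{k,\log(\eps/\delta)\})$ when $\delta\le\eps/2$. The lower bound rules out the usual method of re-randomizing one answer to obtain the next. Our mechanisms instead drive all the noises by one random walk.
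\end{abstract}

\section{Introduction}

\textbf{Privacy Mechanisms:} Suppose a county is asked the query \emph{Q: How many households received rent assistance last year?} Its budget office, an outside research group and the public all want the answer, and none of them should learn whether a particular household was among the recipients. Differential privacy~\cite{DMNS} provides this protection by randomizing the answer. The protection is often specified by a pair $(\eps,\delta)$, or by a whole curve of such pairs~\cite{DRS}, and the three audiences may be subject to different specifications.

\textbf{The Utility Model:} We use the model of Gupte and Sundararajan~\cite{GS}. An information consumer has a loss-function and some side-information. It processes the published answer so as to minimize its worst-case expected loss. The county knows none of these preferences, so it wants an answer that is \emph{universally optimal}: each consumer should do as well as with a mechanism designed for it alone.

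\textbf{Multiple Levels of Privacy:} If the audiences receive independent noise, their values of $\eps$ add up when they collude. For pure privacy, the main theorem of~\cite{GS} avoids this. The most trusted consumer receives geometric noise, and each later answer is a re-randomization of the previous one. Subsequent work has built such chains for other noise distributions (see Section~\ref{sec:related}). A chain needs the answers to be ordered by informativeness. We will see that the optimal answers for approximate privacy need not be ordered in this way, even when the privacy levels are.

We show that no ordering is needed. The optimal noises for \emph{any} requirements can be correlated so that a coalition pays nothing extra in $\eps$, and pays a constant times the sum of its members' values of $\delta$. When these values are zero we recover the theorem of~\cite{GS}.

\textbf{Large Coalitions:} Must the values of $\delta$ add up? For $(\eps,\delta)$ levels they must, up to a constant factor, until the coalition has about $\log(\eps/\delta)$ members. Beyond that size a suitable mechanism stops the growth, however many consumers join.

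\section{Model and Results}

This section fixes the definitions and states the three main theorems. Their proofs occupy Sections~\ref{sec:walk}--\ref{sec:lower}.

\subsection{Privacy Mechanisms and Privacy Requirements}

A database has $n$ rows, and two databases are \emph{neighbors} if they differ in one row. A \emph{count query} returns the number $x\in N=\{0,\dots,n\}$ of rows satisfying a fixed non-constant predicate. We fix databases $d_0,\dots,d_n$ such that $d_x$ has count $x$ and consecutive ones are neighbors.

A mechanism $M$ is \emph{$(\eps,\delta)$-private} if $\Pr[M(d)\in E]\le e^\eps\Pr[M(d')\in E]+\delta$ for all neighbors $d,d'$ and all events $E$.

\begin{definition}[Privacy Requirement]
A requirement is a non-increasing function $\delta:[0,\infty)\to[0,1]$. A mechanism \emph{meets} it if it is $(\eps,\delta(\eps))$-private for every $\eps\ge0$. The \emph{level} $(\eps_0,\delta_0)$ is the requirement that equals $1$ for $\eps<\eps_0$ and $\delta_0$ for $\eps\ge\eps_0$.
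\end{definition}

By~\cite{DRS}, meeting a requirement is the same as $f$-differential privacy for the symmetric trade-off function $f=1-g$, where
\[
g(u)=\inf_{\eps\ge0}\min\bigl\{1,\ e^\eps u+\delta(\eps),\ 1-e^{-\eps}(1-u-\delta(\eps))\bigr\}.
\]
Explicitly, the condition is $\Pr[M(d)\in E]\le g(\Pr[M(d')\in E])$ for all neighbors and events. The function $g$ is concave and non-decreasing. We exclude the case $g(u)\equiv u$, in which nothing about the database can be released.

\subsection{Minimax Information Consumers}

A consumer has a non-empty set $S\subseteq N$ of counts that it considers possible. It also has a loss-function $l(i,r)$ on $N\times N$ that does not decrease as $r$ moves away from $i$ in either direction. Its loss for a mechanism $M$ with range $N$ is the maximum of $\E\,l(i,M(d))$ over $i\in S$ and databases $d$ with count $i$. An \emph{interaction} is a randomized map from the released answer to $N$.

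\begin{definition}[Universal Optimality]
An answer is universally optimal for a requirement if every consumer has an interaction with it whose loss is at most that of every mechanism meeting the requirement.
\end{definition}

The competing mechanisms may depend on the consumer and on the entire database.

\subsection{Optimal Mechanism for a Single Requirement}

We use the canonical noise distribution of Awan and Vadhan.

\begin{fact}[{\cite[Definition 3.7, Proposition 3.8, Theorem 3.9]{AV}}]\label{fact:cnd}
For every requirement there is a distribution function $F$ with a symmetric density $\varphi$, constant on $(-\frac12,\frac12)$ and non-increasing on $(0,\infty)$, such that
\begin{equation}\label{eq:cnd}
F(y+1)=g(F(y))\ \text{ if }F(y)>0,\qquad F(y-1)=1-g(1-F(y))\ \text{ if }F(y)<1.
\end{equation}
Adding noise with distribution $F$ to a count meets the requirement.
\end{fact}

We call this the \emph{canonical mechanism}.

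\begin{lemma}\label{lem:opt}
The canonical mechanism is universally optimal for its requirement.
\end{lemma}

This lemma combines the optimality of canonical noise for tests~\cite{AS,AV} with the threshold-matching argument of Lehmann~\cite{Lehmann}. We do not count it among our contributions, and prove it in Appendix~\ref{app:opt} for completeness. Our subject is how to run many canonical mechanisms together.

\subsection{Optimal Mechanism for Multiple Requirements}

A mechanism now produces answers $r_1,\dots,r_k$. A coalition $C\subseteq\{1,\dots,k\}$ is \emph{$(\eps,\delta)$-private} if the mechanism that outputs $(r_j)_{j\in C}$ is.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
For every count query and all requirements $\delta_1(\cdot),\dots,\delta_k(\cdot)$, there is a mechanism with the following properties.
\begin{enumerate}
\item (Individual Privacy) The answer $r_j$ meets requirement $j$.
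\item (Universal Optimality) The answer $r_j$ is universally optimal for requirement $j$.
\item (Collusion-Resistance) For every $\eps\ge0$, every coalition $C$ is $\bigl(\eps,\frac72\sum_{j\in C}\delta_j(\eps)\bigr)$-private.
\end{enumerate}
\end{restatable}

For levels $(\eps_j,\delta_j)$, write $\eps_C=\max_{j\in C}\eps_j$ and $\delta_C=\max_{j\in C}\delta_j$. A second mechanism removes the dependence on the size of the coalition.

\begin{theorem}\label{thm:large}
There is an absolute constant $K$ such that, for any levels with $0\le\eps_j\le1$ and $0<\delta_j\le1$, some mechanism has properties 1 and 2 and makes every coalition $C$
\[
\Bigl(\eps_C,\ K\min\bigl\{|C|,\ \ln(2+\eps_C/\delta_C)\bigr\}\,\delta_C\Bigr)\text{-private.}
\]
\end{theorem}

Both terms of the minimum are necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $0<\delta\le\eps\le1$, $L=\ln(2\eps/\delta)$, $1\le k\le L$ and $n\ge(4L+18)/\eps$. Put $\eps_j=\eps\bigl(1-\frac{j-1}{2k}\bigr)$. If each answer $r_j$ of a mechanism is universally optimal for the level $(\eps_j,\delta)$, then for some $j$ the coalition $\{j,\dots,k\}$ is not $(\eps_j,ck\delta)$-private.
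\end{theorem}

When $k>L$, we can give these levels to $\lfloor L\rfloor$ of the consumers. So for $2\delta\le\eps\le1$, the worst-case factor by which collusion must inflate $\delta$ is $\Theta(\min\{k,\log(\eps/\delta)\})$. In particular, the sum in Theorem~\ref{thm:main} cannot be replaced by a constant times the maximum. We have not optimized the constants, and the value of $c$ that we obtain is very small.

The mechanisms work as follows. Every noise value follows the steps of a common random walk, and is occasionally reset so that it keeps its prescribed distribution. Resets are triggered by a common stream of marks of varying heights. For each $\eps$, the resets caused by marks below a certain height cost nothing in $\delta$, no matter how many consumers they affect. The remaining resets can be charged to the $\delta_j(\eps)$ of the consumers who need them.

\subsection{Comparison with Pure Differential Privacy}

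The parameter $\alpha$ of~\cite{GS} is our $e^{-\eps}$. For pure levels $(\eps_j,0)$ the sum in Theorem~\ref{thm:main} vanishes at $\eps=\eps_C$, and we obtain both parts of Theorem~1 of~\cite{GS}. For ten consumers with $\eps_j\le1$ and $\delta_j=10^{-9}$, we obtain a $(1,3.5\cdot10^{-8})$-private joint release. Theorem~\ref{thm:main} also permits a mixture of pure, approximate and Gaussian requirements.

The proof in~\cite{GS} cannot be carried over. If each $r_{j+1}$ were a re-randomization of $r_j$, then the coalition $\{j,\dots,k\}$ would be as private as $r_j$, contradicting Theorem~\ref{thm:lower} for large $k$. We do borrow one idea. Gupte and Sundararajan characterize derivability from the geometric mechanism by an inequality on three consecutive probabilities. The same three-term expression appears in our balance equation~\eqref{eq:balance}.

\subsection{Related Work}\label{sec:related}

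Ghosh, Roughgarden and Sundararajan~\cite{GRS} introduced universal optimality, for Bayesian consumers. Brenner and Nissim~\cite{BN} showed that it is unattainable for sums, histograms and pairs of counts, which is why we keep to a single count.

Beyond pure privacy, Awan and Slavkovi\'c~\cite{AS} and Awan and Vadhan~\cite{AV} obtain uniformly most powerful private tests from canonical noise. Awan and Ramasethu~\cite{AR} show that its discrete version is the stochastically smallest integer noise. Rassouli and Varasteh~\cite{RV} study optimal count mechanisms under approximate privacy. These results concern one privacy level.

Release at several levels was studied by Xiao, Tao and Chen~\cite{XTC} outside differential privacy. Koufogiannis, Han and Pappas~\cite{KHP} treat Laplace and Gaussian noise. The work closest to ours is that of Andersson et al.~\cite{ARNP} and Wang et al.~\cite{Wang}. They obtain lossless release for additive noise when each distribution is a convolution factor of the next, and the latter paper shows that this condition can fail for discrete Gaussian and staircase noise. Where the condition holds, as it does when all the requirements are Gaussian, these methods have no overhead and are preferable to ours. Our coupling needs no relation between the distributions, and our lower bound applies to all mechanisms, additive or not.

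Random motion with resetting is a standard object in statistical physics~\cite{EM}. The interval followers of Section~\ref{sec:large} are the play operators of hysteresis theory~\cite{KP}.

\section{Bounding the Privacy Loss of Noise Driven by a Random Walk}\label{sec:walk}

Let $\one$ be the all-ones vector. For a non-negative summable function $p$ on $\Z^C$, define
\[
D_\eps(p)=\sum_z\bigl(p(z)-e^\eps p(z+\one)\bigr)_++\sum_z\bigl(p(z)-e^\eps p(z-\one)\bigr)_+ .
\]
If $Z$ has law $p$, the two sums are the values of $\delta$ that the release $x\one+Z$ needs for the two directions in which $x$ can change.

The functional $D_\eps$ is homogeneous and subadditive. It is unchanged by translations, and does not increase when coordinates are dropped. For independent vectors,
\begin{equation}\label{eq:product}
D_\eps(p\otimes p')\le D_\eps(p)+D_0(p'),
\end{equation}
as follows from the identity $ab-e^\eps a'b'=a(b-b')+b'(a-e^\eps a')$.

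An \emph{environment} consists of three independent Poisson processes in time. \emph{Right steps} and \emph{left steps} each arrive at rate $1$. \emph{Marks} carry a height $v>0$, and those with heights in an interval of length $\lambda$ arrive at rate $\lambda$.

\begin{definition}[Follower]
A follower has a position in a finite integer interval $I\ni0$, and a threshold function $V:I\to[0,\infty)$. It moves by one with each step, unless the step would take it out of $I$, in which case we say that it \emph{exits}. It is \emph{reset} when it exits, and when a mark of height at most $V(z)$ arrives while it is at $z$. A reset sends it to a point of $I$, chosen by a fixed rule from its own position, the step or mark, and fresh randomness.
\end{definition}

Any set of followers in one environment is a finite continuous-time Markov chain. We start every follower at $0$, and call the limiting distribution the \emph{stationary law}. The stationary law of a subset is the corresponding marginal. A single follower is irreducible, so its balance equations determine its stationary law.

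Fix a set $C$ of followers, with state space $\Omega=\prod_{j\in C}I_j$, and fix $\eps\ge0$. Put
\[
\alpha=e^{-\eps},\qquad \kappa=\kappa(\eps)=\alpha+\alpha^{-1}-2,\qquad U(z)=\max\Bigl\{\kappa,\ \max_{j\in C}V_j(z_j)\Bigr\}.
\]
In state $z$, a mark of height at most $\kappa$ is a \emph{low event}, even if it resets nobody. A mark with height in $(\kappa,U(z)]$ is a \emph{high event}, and so is a step at which some member of $C$ exits. Let $m_{\rm hi}(z)$ be the stationary rate of high events after which the state is $z$.

Define $t^\pm(z)=0$ if $z\pm\one\notin\Omega$, and otherwise
\[
t^\pm(z)=\frac1{2+U(z\pm\one)-t^\pm(z\pm\one)}.
\]
Since $2+U\ge\alpha+\alpha^{-1}$, induction from the boundary gives $0\le t^\pm\le\alpha$ and $t^\pm<1$. Hence $\gamma(z)=1/(2+U(z)-t^+(z)-t^-(z))$ is positive, and
\begin{equation}\label{eq:gamma}
\gamma(z)\le\frac1{1-t^\pm(z)},\qquad\qquad \gamma(z)\le\frac{\alpha}{1-\alpha^2}\quad\text{if }\eps>0.
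\end{equation}

\begin{theorem}\label{thm:leak}
The stationary law $p$ of $C$ satisfies
$\displaystyle D_\eps(p)\le(1+e^\eps)\sum_{\xi\in\Omega}m_{\rm hi}(\xi)\gamma(\xi)$.
\end{theorem}

\begin{proof}
Let $m(z)$ be the stationary rate of all events, low or high, after which the state is $z$. Between events the state only moves by $\pm\one$. With $p=0$ outside $\Omega$, the balance equations are therefore
\begin{equation}\label{eq:balance}
(2+U(z))\,p(z)-p(z-\one)-p(z+\one)=m(z),\qquad z\in\Omega.
\end{equation}
The matrix of this system is positive definite, so the solution is unique.

For $\xi\in\Omega$, define $w_\xi$ on the line $\xi+\Z\one$ as follows, and let it be zero elsewhere. Put $w_\xi(\xi)=\gamma(\xi)$. Moving away from $\xi$ in the direction $\pm\one$, put $w_\xi(z\pm\one)=t^\pm(z)w_\xi(z)$. By the definitions of $t^\pm$ and $\gamma$, this function solves~\eqref{eq:balance} with the indicator of $\xi$ on the right. Thus $p=\sum_\xi m(\xi)w_\xi$.

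Each move away from $\xi$ multiplies $w_\xi$ by at most $\alpha$. So in $D_\eps(w_\xi)$ the differences directed away from $\xi$ are non-negative, and those directed toward $\xi$ are non-positive. Summing the former gives
\[
D_\eps(w_\xi)=(e^\eps+1)\gamma(\xi)-(e^\eps-1)\sum_zw_\xi(z).
\]
As $p$ has total mass $1$, subadditivity yields
\[
D_\eps(p)\le(e^\eps+1)\sum_\xi m(\xi)\gamma(\xi)-(e^\eps-1).
\]
If $\eps=0$ there are no low events and we are done. Otherwise the low events have total rate $\kappa$. By~\eqref{eq:gamma} they contribute at most $(e^\eps+1)\kappa\alpha/(1-\alpha^2)=e^\eps-1$, which the last term cancels.
\end{proof}

\section{Applications of the Bound}\label{sec:apps}

We first use Theorem~\ref{thm:leak} to couple arbitrary log-concave noises, and deduce Theorem~\ref{thm:main}. We then apply it to different followers to obtain Theorem~\ref{thm:large}.

\subsection{Coupling Log-Concave Noises}

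A distribution $q$ on $\Z$ is \emph{log-concave} if its support is an interval on which $q(z+1)/q(z)$ is non-increasing.

\begin{lemma}\label{lem:couple}
Let $q_1,\dots,q_k$ be finitely supported log-concave distributions, each with a mode at $0$. They have a coupling $p$ whose marginals $p_C$ satisfy
$D_\eps(p_C)\le\frac72\sum_{j\in C}D_\eps(q_j)$ for every $C$ and every $\eps\ge0$.
\end{lemma}

\begin{proof}
We build a follower for each $q=q_j$, and take $p$ to be their joint stationary law. We describe the right half of the follower. The left half is defined in the same way from $q(-z)$.

\emph{The thresholds.} Let $b$ be the right end of the support. Put $\rho_z=q(z+1)/q(z)$ for $0\le z\le b$, and $\rho_{-1}=1$. Then $1=\rho_{-1}\ge\rho_0\ge\dots\ge\rho_b=0$. For $0\le z\le b$ define
\[
V(z)=\rho_{z-1}+\rho_{z-1}^{-1}-2,\qquad s(z)=q(z)(\rho_{z-1}-\rho_z)\ge0.
\]
For $1\le z\le b$ we have
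\begin{equation}\label{eq:single}
(2+V(z))\,q(z)-q(z-1)-q(z+1)=s(z).
\end{equation}
At $z=0$ the left side equals $s(0)$ plus its counterpart from the left half.

A \emph{right reset} is an exit to the right, or a reset by a mark at a positive position. When the position has law $q$, the right resets caused by exits or by marks higher than $v$ have rate
\[
\Lambda(v)=q(b)+\sum_{z=1}^bq(z)(V(z)-v)_+ .
\]

Given $\eps\ge0$, let $z_0$ be the least $z\ge0$ with $\rho_z<\alpha$. For $z_0\le z\le b$ put
\[
\eta(z)=q(z)-e^\eps q(z+1),\qquad s_\alpha(z)=q(z)\bigl(\min\{\alpha,\rho_{z-1}\}-\rho_z\bigr).
\]
Then $\Delta=\sum_{z\ge z_0}\eta(z)$ is the first of the two sums in $D_\eps(q)$. Also $s_\alpha(z)=s(z)$ for $z>z_0$, while $s_\alpha(z_0)=\alpha\eta(z_0)\le s(z_0)$. For $z\ge0$ we have $V(z)>\kappa$ exactly when $z>z_0$, and then~\eqref{eq:single} gives
$(V(z)-\kappa)q(z)=s(z)+\eta(z-1)-\alpha\eta(z)$.
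Summing over $z>z_0$ and adding $q(b)=\eta(b)$, we get
\begin{equation}\label{eq:Lambda}
\Lambda(\kappa)=\sum_{z\ge z_0}s_\alpha(z)+(1-\alpha)\Delta.
\end{equation}
For $\eps=0$ this says $\Lambda(0)=\sum_{z\ge0}s(z)$.

\emph{The reset rule.} Cut $[0,\Lambda(0)]$ into consecutive pieces of lengths $s(b),s(b-1),\dots,s(0)$, in that order, and associate them with the positions $b,b-1,\dots,0$. A right reset by a mark of height $v$ receives the label $\Lambda(v)$. A right exit receives a uniform label in $[0,q(b)]$. The follower is sent to the position whose piece contains the label. This rule does not depend on $\eps$.

Under $q$, labels arrive with unit intensity on $[0,\Lambda(0)]$, so right resets land at $z$ at rate $s(z)$. Thus~\eqref{eq:single}, its left counterpart and the identity at $0$ are the balance equations, and $q$ is the stationary law.

\emph{The cost of landing at $z$.} Fix $C\ni j$ and $\eps>0$. Let $T(z)=\sum_{y\ge z}q(y)/q(z)$. We claim that every $\xi\in\Omega$ with $\xi_j=z\ge0$ satisfies
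\begin{equation}\label{eq:T}
\frac1{1-t^+(\xi)}\le\frac54\,T(z).
\end{equation}
If $\xi+\one\notin\Omega$, the left side is $1$. Otherwise write $\rho=\rho_z>0$ and $H=1/(1-t^+(\xi+\one))$. We have $U(\xi+\one)\ge V(z+1)=(1-\rho)^2/\rho$, so by Cauchy--Schwarz
\[
\Bigl(U(\xi+\one)+\frac1H\Bigr)\Bigl(\frac14+\rho H\Bigr)\ge\Bigl(\frac{1-\rho}{2\sqrt\rho}+\sqrt\rho\Bigr)^2=\frac{(1+\rho)^2}{4\rho}\ge1.
\]
The recursion for $t^+$ and induction from the boundary now give
\[
\frac1{1-t^+(\xi)}=1+\frac1{U(\xi+\one)+1/H}\le\frac54+\rho H\le\frac54\bigl(1+\rho T(z+1)\bigr)=\frac54T(z).
\]

\emph{The total cost.} Every high event resets some member of $C$. So it suffices to add up, over $j\in C$ and over the two sides, the contributions to Theorem~\ref{thm:leak} of the high events that reset $j$.

The high right resets of $j$ are those with labels in $[0,\Lambda(\kappa)]$. By~\eqref{eq:Lambda}, they consist of resets that land at each $z\ge z_0$ at rate $s_\alpha(z)$, and further resets of total rate $(1-\alpha)\Delta$. Exchanging the order of summation and telescoping,
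\[
\sum_{z\ge z_0}s_\alpha(z)T(z)=\sum_{y\ge z_0}q(y)(\alpha-\rho_y)=\alpha\Delta.
\]
We bound $\gamma$ by~\eqref{eq:gamma} and~\eqref{eq:T} for the first kind of reset, and by $\alpha/(1-\alpha^2)$ for the second. The contribution is at most
\[
(1+e^\eps)\Bigl(\frac54\alpha\Delta+\frac{\alpha\Delta}{1+\alpha}\Bigr)=\Bigl(\frac54(1+\alpha)+1\Bigr)\Delta\le\frac72\Delta.
\]
The left resets are charged in the same way to the second sum in $D_\eps(q)$. The case $\eps=0$ follows by continuity.
\end{proof}

\subsection{Information Consumers with Arbitrary Requirements}\label{sec:main}

Write the canonical noise for a requirement as $A+Z$, with \emph{offset} $A\in[-\frac12,\frac12)$ and $Z\in\Z$. Given $A$, the law of $Z$ is $q^A(z)\propto\varphi(A+z)$, which has a mode at $0$. Differentiating~\eqref{eq:cnd} gives $\varphi(y+1)=g'(F(y))\varphi(y)$ for almost every $y$ in the support. Since $g$ is concave, $q^A$ is almost surely log-concave. Moreover, Fact~\ref{fact:cnd} gives
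\begin{equation}\label{eq:avg}
\E\,D_\eps(q^A)=\sum_\pm\int\bigl(\varphi(y)-e^\eps\varphi(y\pm1)\bigr)_+\,dy\le2\delta(\eps).
\end{equation}

Both of our mechanisms are built from the following procedure.
\begin{enumerate}
\item Draw the offsets $A=(A_1,\dots,A_k)$ independently, each from its canonical law.
\item Draw $Z$ from a distribution $p^A$ on $\Z^k$, and draw an independent uniform sign $\chi$.
\item Release $r_j=x+\chi\,(A_j+Z_j)$ to consumer $j$.
\end{enumerate}
If $p^A$ is a coupling of the laws $q_j^{A_j}$, then each $r_j$ is canonical, because canonical noise is symmetric. Given $A$ and a direction of change in $x$, the two values of $\chi$ correspond to the two sums in $D_\eps(p_C^A)$. Averaging shows that, for any choice of $p^A$,
\begin{equation}\label{eq:reduce}
\text{every coalition $C$ is }\bigl(\eps,\tfrac12\E\,D_\eps(p_C^A)\bigr)\text{-private.}
\end{equation}

We recall the main theorem before completing its proof.

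\mainthm*

\begin{proof}
For an integer $M\ge0$, condition each $q_j^{A_j}$ on $|z|\le M$, and let $p^A$ be the coupling of these laws from Lemma~\ref{lem:couple}. Let $X^M=\chi(A+Z)$ be the resulting noise vector. By~\eqref{eq:reduce}, \eqref{eq:avg} and bounded convergence, coalition $C$ is $(\eps,\delta^M)$-private with
$\limsup_{M}\delta^M\le\frac72\sum_{j\in C}\delta_j(\eps)$.

The coordinates of $X^M$ converge in law to the canonical noises. So the sequence is tight, and a subsequence converges weakly to a vector $X$ with canonical marginals. We release $x\one+X$. Properties 1 and 2 are Fact~\ref{fact:cnd} and Lemma~\ref{lem:opt}. The privacy inequality holds for all events if and only if it holds for the expectations of all continuous functions into $[0,1]$. It therefore passes to the weak limit, which gives property 3.
\end{proof}

\subsection{Coalitions of Unbounded Size}\label{sec:large}

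We now prove Theorem~\ref{thm:large}. We split each noise into two parts, and for each part we arrange that many consumers share their high events. All constants in $O(\cdot)$ are absolute.

\emph{Splitting the noise.} Fix a level $(\eps,\delta)$ with $\eps\le1$ and $\delta>0$, and put $\alpha=e^{-\eps}$. Its canonical noise is the Tulap distribution~\cite[Corollary 3.10]{AV}. For some $B\ge\frac12$, the density is $\varphi(y)=\varphi(0)\alpha^{|[y]|}$ on $(-B,B)$ and zero elsewhere, where $[y]$ is the integer nearest to $y$. By~\eqref{eq:cnd} and continuity, the interval $(-B,-B+1)$ has mass $g(0)=\delta$. With $n_0=\lfloor B-\frac12\rfloor$, it follows that $\varphi(0)\alpha^{n_0+1}\le\delta$.

Given the offset, $q=q^A$ has the form $q(z)=q(0)\alpha^{|z|}$ on an interval $[-a,b]$ with $a,b\in\{n_0,n_0+1\}$. The normalizers $\sum_z\varphi(A+z)$ lie within a factor $3$ of one another and integrate to $1$ over $[-\frac12,\frac12)$. Hence $q(0)\le3\varphi(0)$.

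If $\eps>0$, let $h$ be the power of two with $\frac12<\eps h\le1$, and let $R$ be the largest multiple of $h$ that is at most $n_0+1$. If $\eps=0$, let $R=0$. In both cases $\alpha^R\le e\,\alpha^{n_0+1}$, so
\begin{equation}\label{eq:edge}
q(0)\alpha^R\le9\delta.
\end{equation}
Write $q=\tau+\sigma$ on $[-a,b]$, where
\[
\tau(z)=q(0)\bigl(\alpha^{|z|}-\alpha^{2R-|z|}\bigr)_+,\qquad \sigma(z)=q(0)\,\alpha^{R+\left||z|-R\right|}\le9\delta.
\]
We call $\tau$ the \emph{tent}. It is zero if $R=0$.

Each set $\{\sigma>y\}$ consists of at most two maximal intervals. Integrating over $y$, we get $\sigma(z)=\nu\{I:z\in I\}$ for a measure $\nu$ on intervals of total mass at most $18\delta$. So we can sample from $q$ as follows. With probability $|I|\,\nu(I)$, select the interval $I$ and output a uniform point of it. With the remaining probability, sample from the normalized tent. Let $W=|I|$ in the first case, and $W=\infty$ in the second.

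\begin{lemma}\label{lem:width}
We have $\E[1/W]\le18\delta$, and $\Pr[W\le t]\le18\,\delta t\min\{1,(2\eps+9\delta)t\}$ for every integer $t\ge1$.
\end{lemma}

\begin{proof}
The expectation is the total mass of $\nu$. Since $\Pr[W\le t]\le t\,\nu\{|I|\le t\}$, it remains to show that $\nu\{|I|\le t\}\le18\delta(2\eps+9\delta)t$.

Suppose $t<a+b+1$. Every maximal interval of $\{\sigma>y\}$ contains one of the points $z^*\in\{-\min(R,a),\min(R,b)\}$. If the interval has at most $t$ points, then $\sigma\le y$ somewhere in $[-a,b]$ within distance $t$ of $z^*$. This forces $\alpha^t\sigma(z^*)\le y<\sigma(z^*)$. For each $z^*$, these $y$ have measure at most $9\delta\eps t$.

Suppose $t\ge a+b+1$. If $R>0$, then $t\ge h$ and so $2\eps t>1$. If $R=0$, then $q=\sigma\le9\delta$ and so $9\delta t\ge1$. In either case the bound on the total mass of $\nu$ suffices.
\end{proof}

\begin{lemma}\label{lem:uniform}
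Uniform distributions on finite integer intervals of sizes $W_j$ have a coupling $p$ with $D_0(p_C)\le4/\min_{j\in C}W_j$ for every $C$.
\end{lemma}

\begin{proof}
Translate the intervals to $\{0,\dots,W_j-1\}$. Use followers with $V\equiv0$ that stay in place when they exit. Their stationary laws are uniform.

Whenever $W_i\le W_j$, the inequalities $0\le Z_j-Z_i\le W_j-W_i$ hold at the start and are preserved by every step. So a member of $C$ exits only when the narrowest member does, and high events have rate $2/\min_{j\in C}W_j$. After an exit, one of $t^+,t^-$ is zero, so $\gamma\le1$ by~\eqref{eq:gamma}. Now apply Theorem~\ref{thm:leak} with $\eps=0$.
\end{proof}

\begin{lemma}\label{lem:tent}
The normalized non-zero tents have a coupling with the following property. For every coalition $C$, the joint law $p_C$ of the tents of its members satisfies
$D_{\eps_C}(p_C)=O\bigl(\delta_C\min\{|C|,\ln(2+\eps_C/\delta_C)\}\bigr)$.
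\end{lemma}

\begin{proof}
Let follower $j$ live on $\{|z|<R_j\}$, with $V_j\equiv\kappa(\eps_j)$ and with every reset going to $0$. The tent vanishes at $\pm R_j$ and satisfies $(2+\kappa(\eps_j))\tau(z)=\tau(z-1)+\tau(z+1)$ for $0<|z|<R_j$. Balance at all states but one implies balance at all states, so the normalized tent is the stationary law.

We may assume that $C$ contains a tent, so $\eps_C>0$. At $\eps=\eps_C$ the high events are the steps at which some member of $C$ exits. If these have rate $\lambda$, then Theorem~\ref{thm:leak} and~\eqref{eq:gamma} give
\[
D_{\eps_C}(p_C)\le\frac{\lambda}{1-e^{-\eps_C}}\le\frac{2\lambda}{\eps_C}.
\]

Group the followers of $C$ by the pair $(h_j,R_j)$. Consider a group $(h,R)$ whose smallest and largest values of $\eps_j$ are $\eps_-$ and $\eps_+$. The \emph{crossings} of a mark are the successive times at which the walk has moved distance $R$, measured first from its position at the mark and afterwards from its position at the previous crossing.

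Apart from an initial period, each exit of a member $j$ is a crossing of the latest mark of height at most $\kappa(\eps_j)$. That mark has height at most $\kappa(\eps_+)$, and no mark of height at most $\kappa(\eps_-)$ has arrived since. The function $u(z)=\cosh(\eps_-z)$ solves $(2+\kappa(\eps_-))u(z)=u(z-1)+u(z+1)$. Hence the $i$th crossing precedes the next mark of height at most $\kappa(\eps_-)$ with probability $\cosh(\eps_-R)^{-i}$. Summing over $i$, the steps at which some member of the group exits have rate at most
\[
\frac{\kappa(\eps_+)}{\cosh(\eps_-R)-1}=O\bigl(h^{-2}e^{-\eps_-R}\bigr).
\]
Here we used $\eps_+\le1/h\le1$ and $\eps_-R>\frac12$.

The member with parameter $\eps_-$ has $q(0)\ge\tanh(\eps_-/2)\ge\eps_-/3$. So~\eqref{eq:edge} gives $e^{-\eps_-R}\le54\,h\delta_C$. The rate for the group is therefore
\[
O\bigl(h^{-2}\min\{h\delta_C,\ e^{-R/(2h)}\}\bigr).
\]
Since $1/h<2\eps_C$ and there are at most $|C|$ groups, $\lambda=O(|C|\eps_C\delta_C)$. Alternatively, summing over $R=h,2h,\dots$ gives $O\bigl(h^{-1}\delta_C\ln(2+1/(h\delta_C))\bigr)$. Summing this over the powers of two $h>1/(2\eps_C)$ gives $\lambda=O(\eps_C\delta_C\ln(2+\eps_C/\delta_C))$.
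\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We specify $p^A$ in the procedure of Section~\ref{sec:main}. Obtain $W_1,\dots,W_k$ by applying their quantile functions to one uniform random variable. Given the $W_j$, select the intervals from their conditional laws. Draw uniform points of these intervals by Lemma~\ref{lem:uniform}, and independently draw all the tents by Lemma~\ref{lem:tent}. Let $Z_j$ be the uniform point if $W_j<\infty$, and the tent sample otherwise. This is a coupling of the laws $q_j^{A_j}$, so properties 1 and 2 hold.

Let $W_C=\min_{j\in C}W_j$. By~\eqref{eq:product} and the other properties of $D_\eps$, the quantity $D_{\eps_C}(p_C^A)$ is at most the bound of Lemma~\ref{lem:tent} plus $4\,\E[1/W_C]$. Lemma~\ref{lem:width} gives $\E[1/W_C]\le18|C|\delta_C$.

The quantile coupling also gives $\Pr[W_C\le t]=\max_{j\in C}\Pr[W_j\le t]$. With $u=2\eps_C+9\delta_C$, Lemma~\ref{lem:width} yields
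\[
\E[1/W_C]=\sum_{t\ge1}\frac{\Pr[W_C\le t]}{t(t+1)}\le18\sum_{t\ge1}\min\Bigl\{\delta_Cu,\ \frac{\delta_C}t,\ \frac1{t^2}\Bigr\}.
\]
Splitting the sum at $t=1/u$ and $t=1/\delta_C$ shows that it is $O(\delta_C\ln(2+\eps_C/\delta_C))$. The theorem follows from~\eqref{eq:reduce}.
\end{proof}

\section{A Lower Bound on the Cost of Collusion}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. Write $P_x$ for probabilities under the database $d_x$. An optimal answer at level $(\eps_j,\delta)$ rules out distant counts with certainty. So somewhere its likelihood falls faster than $\eps_j$ allows, on an event of probability about $\delta/\eps$. We show that for different $j$ these events are nearly disjoint.

\begin{lemma}\label{lem:tests}
Under the hypotheses of Theorem~\ref{thm:lower}, for every $j$ and every $0\le s<n$ there is an event $E_{j,s}$, determined by $r_j$ and independent randomness, such that $P_s(E_{j,s})\ge\frac12$ and, for all $x\in N$,
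\[
P_x(E_{j,s})\le e^{-\eps_j(x-s)},\qquad P_x(E_{j,s})=0\ \text{ if }x-s\ge L/\eps_j.
\]
\end{lemma}

\begin{proof}
Let $\beta=\delta/(e^{\eps_j}-1)$, and for $t\ge0$ let $b_t=\bigl((\frac12+\beta)e^{-\eps_jt}-\beta\bigr)_+$. Then $b_t\le e^{-\eps_jt}$. Since $1+1/(2\beta)\le2\eps/\delta$, we have $b_t=0$ for $t\ge L/\eps_j$.

Consider the mechanism that outputs $s$ with probability $b_{\max(0,x-s)}$, and $s+1$ otherwise. It is $(\eps_j,\delta)$-private, because $0\le b_t-b_{t+1}\le(e^{\eps_j}-1)b_{t+1}+\delta$ and $b_{t+1}\le\frac12\le1-b_t$.

Take the consumer with $S=\{s,\dots,n\}$ and
\[
l(s,r)=\mathbb I\{r\ne s\}+\tfrac12,\qquad l(s+t,r)=\mathbb I\{|r-s-t|\ge t\}+1-b_t\quad(t\ge1).
\]
Its loss under this mechanism is $1$. So it has an interaction with $r_j$ of loss at most $1$. Let $E_{j,s}$ be the event that this interaction outputs $s$. Then $P_s(E_{j,s})\ge\frac12$, and $P_{s+t}(E_{j,s})\le b_t$ for $t\ge1$. For $x\le s$ the claimed upper bound is trivial.
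\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Y_j$ record which of the events $E_{i,s}$ with $i\ge j$ occur. It takes finitely many values, and the coalition $\{j,\dots,k\}$ can compute it. Note that $Y_i$ determines $Y_j$ when $i<j$. Put $h=\lceil8/\eps\rceil$ and $T_j=\lceil L/(\eps_jh)\rceil$. Then $4\le\eps_jh\le\eps h\le9$ and $hT_j\le n/2$.

\emph{Locating a drop.} Fix $j$ and an integer $0\le s\le n/2$. For each value $y$ of $Y_j$ at which $E_{j,s}$ occurs, and for $0\le t\le T_j$, put
\[
u_t(y)=\min_{0\le t'\le t}e^{\eps_jht'}P_{s+ht'}(Y_j=y).
\]
By Lemma~\ref{lem:tests}, $\sum_yu_t(y)$ falls from at least $\frac12$ at $t=0$ to $0$ at $t=T_j$. So for some $m\ge1$ it falls by at least $2^{-m-1}$ between $t=T_j-m$ and $t+1$. Assign to the pair $(j,s)$ such an $m$, and the count $x=s+h(T_j-m)$.

\emph{Selecting levels.} There are at least $k(n+1)/2$ pairs $(j,s)$. Some $m$ is assigned to at least a $2^{-m}$ fraction of them. Hence some $(m,x)$ is assigned to at least $2^{-m-1}k$ pairs, and these pairs have distinct indices $j$. Fix this $(m,x)$, and write
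\[
\theta=2^{-m-1},\qquad R_j=h(T_j-m),\qquad s_j=x-R_j,\qquad a_j=e^{-\eps_jR_j}.
\]
Since $R_j\le L/\eps_j-h(m-1)$,
\begin{equation}\label{eq:a}
a_j\ge\frac{\delta}{2\eps}\,e^{4(m-1)}.
\end{equation}

The numbers $\eps_jh$ lie in an interval of length $9/2$, which we cut into $72\cdot2^m$ pieces of length $\theta/8$. Among the selected indices, choose a largest set $J$ that shares a piece and a residue modulo $16m$. Then
\begin{equation}\label{eq:J}
|J|\ge\frac{k}{2304\,m\,4^m}.
\end{equation}
If $18m>L$, shrink $J$ to one element; \eqref{eq:J} still holds because $k\le L$. Otherwise $R_i\ge(L-9m)/\eps\ge L/(2\eps)$, and so $(\eps_i-\eps_j)R_i\ge(j-i)/4$ for $i<j$ in $J$. In both cases, every $j\in J$ satisfies
\begin{equation}\label{eq:sep}
\sum_{i\in J,\ i<j}e^{-(\eps_i-\eps_j)R_i}\le\sum_{t\ge1}e^{-4mt}\le\frac\theta4.
\end{equation}

\emph{The drops are nearly disjoint.} For $j\in J$, take the functions $u_t$ of the pair $(j,s_j)$, with $t=T_j-m$. Let $B_j\subseteq E_{j,s_j}$ be the event $u_{t+1}(Y_j)<u_t(Y_j)$. Let $\mu_j$ be the measure on values of $Y_j$ that equals $a_ju_t$ on $B_j$ and is zero elsewhere. On events determined by $Y_j$, we have $\mu_j\le P_x$ and $\mu_j\le a_jP_{s_j}$. On $B_j$ the minimum defining $u_{t+1}$ is attained at its last index, so
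\begin{equation}\label{eq:drop}
e^{\eps_jh}P_{x+h}(B_j)\le\mu_j(B_j)-\theta a_j\le a_j.
\end{equation}

For $i<j$ in $J$, the event $B_j$ is determined by $Y_i$. Lemma~\ref{lem:tests} gives
\[
\mu_i(B_j)\le a_iP_{s_i}(E_{j,s_j})\le a_ie^{-\eps_j(R_j-R_i)}=a_je^{-(\eps_i-\eps_j)R_i}.
\]
Let $G=\bigcup_{j\in J}B_j$. Partition it into the sets $B_i\setminus\bigcup_{j\in J,\,j>i}B_j$, and use~\eqref{eq:sep}:
\[
P_x(G)\ge\sum_{i\in J}\Bigl(\mu_i(B_i)-\sum_{j\in J,\ j>i}\mu_i(B_j)\Bigr)\ge\sum_{j\in J}\Bigl(\mu_j(B_j)-\frac\theta4a_j\Bigr).
\]
Let $j_0=\min J$. For $j\in J$ we have $e^{(\eps_{j_0}-\eps_j)h}\le e^{\theta/8}\le1+\theta/4$. So~\eqref{eq:drop} gives
\[
e^{\eps_{j_0}h}P_{x+h}(G)\le\sum_{j\in J}\Bigl(\mu_j(B_j)-\frac{3\theta}4a_j\Bigr).
\]
Subtract, and use \eqref{eq:a}, \eqref{eq:J} and $e^{4(m-1)}/(m8^m)\ge\frac18$:
\[
P_x(G)-e^{\eps_{j_0}h}P_{x+h}(G)\ge\frac\theta2\sum_{j\in J}a_j\ge\frac{k\delta}{147456\,\eps}.
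\]

The event $G$ is determined by $Y_{j_0}$. Suppose the coalition $\{j_0,\dots,k\}$ is $(\eps_{j_0},\delta')$-private. Applying this along $d_x,\dots,d_{x+h}$ bounds the left side by $\delta'\sum_{t=0}^{h-1}e^{\eps_{j_0}t}\le2e^9\delta'/\eps$. Hence $\delta'>ck\delta$ with $c=10^{-10}$.
\end{proof}

\section{Conclusion}

A count can be released under any collection of privacy requirements so that every minimax consumer obtains optimal utility and collusion affects only $\delta$. For $(\eps,\delta)$ levels with $2\delta\le\eps\le1$, the worst-case increase in $\delta$ is linear in the number of consumers until it reaches order $\log(\eps/\delta)$, and it grows no further.

We leave open the best constant in Theorem~\ref{thm:main}, and the best bound for general requirements that is independent of the size of the coalition. We have also not studied how efficiently the stationary laws can be sampled.

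\appendix

\section{The Canonical Mechanism is Universally Optimal}\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Fix a consumer. Restricting a competing mechanism to $d_0,\dots,d_n$ does not increase its loss, and gives a stochastic matrix whose adjacent rows satisfy the requirement. These matrices form a compact set. Choose one of least loss, and let $H_i(r)$ be the probability that its row $i$ outputs at most $r$. The requirement gives
\begin{equation}\label{eq:H}
H_{i+1}(r)\ge1-g(1-H_i(r)).
\end{equation}

For $0\le r<n$, let $y_r\in[-\infty,\infty]$ be the least $y$ such that $F(y-i)\ge H_i(r)$ for all $i\le r$. These constraints become stronger as $r$ grows, so $y_0\le\dots\le y_{n-1}$. Put $y_n=\infty$. The consumer maps an answer $y$ to the least $r$ with $y\le y_r$. When the count is $i$, its output is at most $r$ with probability $F(y_r-i)$. For $i\le r$ this is at least $H_i(r)$.

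We claim that $F(y_r-i)\le H_i(r)$ for $i>r$. This is clear if $y_r=-\infty$. Otherwise take a real $y<y_r$. Some $i_0\le r$ has $F(y-i_0)<H_{i_0}(r)\le1$. By~\eqref{eq:cnd}, \eqref{eq:H} and the monotonicity of $g$, induction gives $F(y-i)\le H_i(r)$ for all $i\ge i_0$. Letting $y$ increase to $y_r$ proves the claim.

Finally, any output $X\in N$ satisfies
\begin{align*}
\E\,l(i,X)=l(i,i)&+\sum_{r<i}\bigl(l(i,r)-l(i,r+1)\bigr)\Pr[X\le r]\\
&+\sum_{i\le r<n}\bigl(l(i,r+1)-l(i,r)\bigr)\Pr[X>r].
\end{align*}
The coefficients are non-negative, and each probability is no larger for the consumer's output than for the chosen matrix. So the consumer's expected loss is no larger at any count $i$.
\end{proof}

\end{document}
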